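# Winnowing Subspaces at Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Matrix Winnow predicts whether instances are close to a hidden rank $r$ subspace of $\mathbb R^n$ with at most $7.18\,r\ln\frac nr$ mistakes. We determine the optimal mistake bound for this problem, including its leading constant. The constant is given by the capacity of a binary channel, and rises from $4.48$ at $r=1$ to $2e$ for large $r$. The result extends to every margin $\gamma\le1$ and to instances of rank at most $k$, where the correct argument of the logarithm is $\min\{k,\gamma n/r\}$. We also find the optimal constant for randomized learners. The upper bounds come from replacing the matrix exponential by the Bose–Einstein function.

## 1. Introduction

Suppose that a learner sees symmetric matrices $X$ with eigenvalues in $[0,1]$, one at a time. For each it must say whether $\mathrm{tr}(PX)$ is zero or at least $\gamma$, where $P$ projects onto a hidden subspace of rank $r$. For $\gamma=\frac12$, Warmuth (2007) showed that $7.18\,r\ln\frac nr$ mistakes suffice and that $r\lfloor\log_2\frac nr\rfloor$ can be forced. These bounds are a factor of about five apart. For a general margin his proof gives $O(\frac r\gamma\ln\frac nr)$.

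We show that the optimal number of mistakes is
$$\frac{\ln m\pm O(\ln\ln m)}{C},\qquad m=\min\Big\{k,\frac{\gamma n}{r}\Big\}.$$
Here $k$ bounds the rank of the instances, and $C$ is the capacity of the channel that always preserves a zero and preserves a one with probability $\gamma/r$. The error term is uniform in $n,r,k$ and $\gamma$.

This settles the leading constant, and it also improves the order of the bound. For instances $\boldsymbol{xx}^\top$ of rank one, $O(r/\gamma)$ mistakes suffice in any dimension, with no logarithm. The same holds for arbitrary instances when $n=O(r/\gamma)$. We also allow negative instances to have non-zero trace against $P$, and we give the corresponding formula for randomized learners.

### 1.1. Related Work

Winnow is due to Littlestone (1988), whose bound for disjunctions can be tuned to $er\ln\frac nr+O(r)$. The matrix version uses the update of Tsuda et al. (2005). Normalized Winnow with separate learning rates for the two labels is standard for vectors (e.g. Schapire, 2013), and Theorem 1(i) below is its direct matrix analogue. Our main contributions are the smaller logarithm and the matching lower bounds.

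Aaronson et al. (2018) learn density matrices to additive accuracy $\epsilon$ with $O(\epsilon^{-2}\ln n)$ mistakes and relate this problem to random access codes. The optimal rate of such codes with symmetric errors is known (Ambainis et al., 2002). Together these works essentially contain the deterministic case $r=1$, $k=n$, $\alpha=1-\gamma$ of Theorem 1(ii). Our lower bound uses an asymmetric code, built by a halfspace argument in the spirit of Dyer et al. (1992). Random labels on a tree of varying depth are the standard adversary for randomized learners (Filmus et al., 2023).

For instances of rank $k$, Bansal and Liu (2026) prove regret $\Theta(\sqrt{T\ln(1+k)})$, which converts to $O((r/\gamma)^2\ln(1+k))$ mistakes here. Combining Warmuth's bound with the infinite attribute technique (Blum et al., 1995) gives $O(\frac r\gamma\ln\frac{2k}\gamma)$. We use that technique too, but remove the $\ln\frac1\gamma$ term by changing the link function.

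Our algorithm is quasi-additive in the sense of Grove et al. (2001). Its link function and divergence were studied for semidefinite programming by Minervini et al. (2026). The divergence lies between the quantum relative entropy and the LogDet divergence used by Davis et al. (2007).

## 2. Notation and Some Facts about Entropies

A *density matrix* is a symmetric positive semidefinite matrix of trace one. Scalar functions act on symmetric matrices through their eigenvalues. We use three standard facts.

- **Klein's inequality.** If $f$ is convex and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, then $\mathrm{tr}(f(U)-f(W)-f'(W)(U-W))\ge0$ for $U\succeq0$, $W\succ0$.
- **The Daleckii–Krein formula** (Bhatia, 1997). For smooth $g$ and a smooth path $B$ of symmetric matrices, in an eigenbasis of $B$, entry $(i,j)$ of $g(B)'$ is $B'_{ij}$ times the divided difference of $g$ at the $i$th and $j$th eigenvalues.
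- **Horn's theorem** (Horn, 1954). Every vector in $[0,1]^n$ with integer sum $r$ is the diagonal of a real symmetric projection matrix of rank $r$.

Let $H$ be the binary entropy in nats and $\operatorname{logit}x=\ln\frac x{1-x}$. The binary relative entropy is
$$d(x,\theta)=x\ln\frac x\theta+(1-x)\ln\frac{1-x}{1-\theta}=\int_\theta^x\frac{x-u}{u(1-u)}\,du.\tag{1}$$
For $x,\theta\le b$ the integral form gives
$$d(x,\theta)\ge\frac{(x-\theta)^2}{2b}.\tag{2}$$
If also $s\ge1$ and $sb<1$, a change of variable gives
$$s\,d(x,\theta)\le d(sx,s\theta)\le\frac{s\,d(x,\theta)}{1-sb}.\tag{3}$$

For $0\le a<b\le1$ write $c_{-1}=a$ and $c_{+1}=b$, and define
$$C=\min_\theta\max\{d(a,\theta),d(b,\theta)\},\qquad J=\min_\theta\big(d(a,\theta)+d(b,\theta)\big).$$
Thus $C$ is the capacity of the binary channel that outputs a one with probability $c_y$ on input $y$. The first minimum is attained at the point $\theta^*\in(a,b)$ where both terms are equal, namely $\operatorname{logit}\theta^*=\frac{H(a)-H(b)}{b-a}$. The second is attained at $\bar\theta=\frac{a+b}2$. Both constants are continuous in $(a,b)$, and
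$$\frac{(b-a)^2}{8b}\le C\le J\le2b.\tag{4}$$
The first inequality follows from (2). The last follows from $d(x,\theta)\le\frac{(x-\theta)^2}{\theta(1-\theta)}$ and $\bar\theta(1-\bar\theta)\ge\frac{b-a}4$.

For $a=0$ we have
$$C=\ln\big(1+b(1-b)^{(1-b)/b}\big),\qquad J=2H(b/2)-H(b).$$
As $b\downarrow0$, the ratios $C/b$ and $J/b$ tend to $1/e$ and $\ln2$. By (3) they decrease to these limits.

## 3. Staying Close to a Subspace with a Margin

Fix integers $1\le r\le n$ and $k\ge1$, and reals $0\le\alpha<\gamma\le1$. A sequence of examples $(X_t,y_t)$ is *legal* if each $X_t$ is a symmetric $n\times n$ matrix of rank at most $k$ with eigenvalues in $[0,1]$, and some projection matrix $P$ of rank $r$ satisfies
$$\mathrm{tr}(PX_t)\ \begin{cases}\ge\gamma&\text{if }y_t=+1,\\ \le\alpha&\text{if }y_t=-1.\end{cases}$$
The learner knows the parameters and predicts each $y_t$ after seeing $X_t$. Let $M^*$ be the smallest worst-case number of mistakes of a deterministic learner on legal sequences. Let $M^*_{\rm rand}$ be the infimum of the worst-case expected number of mistakes over randomized learners.

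**Theorem 1.** *Let $C$ and $J$ be the constants for $a=\alpha/r$ and $b=\gamma/r$, and let $m=\min\{k,\gamma n/r\}$.*

*(i) For all parameters, $M^*\le\frac1C\ln\frac nr$ and $M^*_{\rm rand}\le\frac1J\ln\frac nr$.*

*(ii) Fix $\lambda<1$. If $\alpha\le\lambda\gamma$ and $m\ge3$, then*
$$M^*=\frac{\ln m\pm O(\ln\ln m)}C,\qquad M^*_{\rm rand}=\frac{\ln m\pm O(\ln\ln m)}J,$$
*where the implied constants depend only on $\lambda$.*

*(iii) If $\alpha=0$, then for all $n,r,k,\gamma$ both $M^*$ and $M^*_{\rm rand}$ are*
$$\Theta\Big(\min\Big\{n-r,\ \frac r\gamma\ln(2+m)\Big\}\Big).$$

Warmuth's setting is $\alpha=0$, $\gamma=\frac12$, $k=n$. The table gives the coefficient of $r\ln\frac nr$ in that setting, to two decimals. Each coefficient gives an upper bound for every $n$ and is optimal as $n/r\to\infty$.

| | $r=1$ | $r=2$ | $r=10$ | $r\to\infty$ |
|---|---|---|---|---|
| deterministic, $1/(rC)$ | 4.48 | 4.99 | 5.35 | $2e\approx5.44$ |
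| randomized, $1/(rJ)$ | 2.32 | 2.61 | 2.83 | $2/\ln2\approx2.89$ |

Randomization therefore gains slightly less than a factor of two. If $P$ and all instances are diagonal, the labels are given by a disjunction, and the Halving algorithm (Littlestone, 1988) achieves the coefficient $1/\ln 2\approx1.44$. So subspaces are strictly harder to learn than disjunctions, even with unlimited computation.

## 4. The Algorithm

We assume $0<a<b<1$ when stating and analyzing the algorithm. If $a=0$ or $b=1$, use $a+\delta$ and $b-\delta$ instead. Legal sequences stay legal, and the upper bounds follow by continuity as $\delta\to0$. Since mistake counts are integers, a small positive $\delta$ already attains the deterministic bounds.

Fix $\beta\ge0$. The function $g(z)=1/(e^{-z}-\beta)$ increases from $0$ to $\infty$ on $(-\infty,\ln\frac1\beta)$. Hence for each symmetric $A$ there is a unique $\mu$ for which
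$$W(A)=g(A-\mu I)=\big(\exp(\mu I-A)-\beta I\big)^{-1}$$
is a positive definite density matrix. By the implicit function theorem, $\mu$ is smooth in $A$. For $\beta=0$, $W(A)$ is the normalized matrix exponential. For $\beta>0$, eigenvalues above $1/\beta$ grow faster than exponentially, so the algorithm concentrates on the hidden subspace sooner.

> **Algorithm 1** Bose–Einstein Winnow$(a,b,\beta,\epsilon)$, with $0\le\epsilon<1$
>
> Initialize $A_1=0$ and $\kappa=1+2\beta b$. In trial $t$:
>
> 1. Receive $X_t$ and compute $v_t=\mathrm{tr}(W(A_t)X_t)$.
> 2. Predict by one of the following rules, and receive $y_t$.
>    - *Deterministic version.* Set $\theta_t=\theta^*$ and predict $+1$ iff $v_t\ge\theta^*$. The trial is *active* if the prediction is wrong.
>    - *Randomized version.* Let $\theta_t$ be the point of $[a,b]$ nearest to $v_t$, and let $p_y=\max\{0,\ d(c_y,\theta_t)-\epsilon J/2\}$. Predict $-y$ with probability $p_y/(p_{+1}+p_{-1})$. The trial is *active* if $p_{y_t}>0$.
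> 3. If the trial is not active, keep $A_{t+1}=A_t$. Otherwise set
> $$A_{t+1}=A_t+\frac{\operatorname{logit}c_{y_t}-\operatorname{logit}\theta_t}{\kappa}\,X_t.$$

By the definition of $J$, we have $p_{+1}+p_{-1}\ge(1-\epsilon)J>0$. In both versions only active trials can produce mistakes, and $A_t$ is determined by the past examples.

## 5. The Upper Bound

Let $f(x)=\int_0^x\ln\frac u{1+\beta u}\,du$, so that $f$ is convex and $f'$ is the inverse of $g$. Explicitly, $f(x)=x\ln x-(x+\frac1\beta)\ln(1+\beta x)$ for $\beta>0$, and $f(x)=x\ln x-x$ for $\beta=0$. We measure progress towards a density matrix $U$ by
$$\Delta(U,W)=\mathrm{tr}\big(f(U)-f(W)-f'(W)(U-W)\big)\ge0.$$
The first lemma shows what a positive $\beta$ gains, and the second what it costs.

**Lemma 1.** *If $\beta>0$, then $\Delta(U,I/n)\le1+\ln(1+n/\beta)$ for every density matrix $U$. If $\beta=0$ and $P$ is a projection of rank $r$, then $\Delta(P/r,I/n)=\ln\frac nr$.*

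*Proof.* The traces are equal, so $\Delta(U,I/n)=\mathrm{tr}f(U)-nf(1/n)$. This gives the second claim. For $\beta>0$ we have $f'\le-\ln\beta$ and hence $\mathrm{tr}f(U)\le-\ln\beta$. Also
$$-nf(1/n)=\ln(n+\beta)+\tfrac n\beta\ln(1+\tfrac\beta n)\le\ln(n+\beta)+1.\qquad\square$$

**Lemma 2.** *Let $0\preceq X\preceq I$ and $v(\sigma)=\mathrm{tr}(W(A+\sigma X)X)$. Then*
$$0\le v'\le v(1-v)(1+2\beta v).$$

*Proof.* Work in an eigenbasis of $A+\sigma X$, and let $w_i$ be the eigenvalues of $W=W(A+\sigma X)$. The Daleckii–Krein formula gives $W'_{ij}=\ell_{ij}(X-\mu'I)_{ij}$, where
$$\ell_{ij}=\frac{w_i-w_j}{f'(w_i)-f'(w_j)},$$
read as $w_i(1+\beta w_i)$ when $w_i=w_j$. This is the logarithmic mean $\frac{p-q}{\ln p-\ln q}$ of $p=w_i(1+\beta w_j)$ and $q=w_j(1+\beta w_i)$. It is at most their arithmetic mean:
$$0<\ell_{ij}\le\frac{w_i+w_j}2+\beta w_iw_j.$$

Define the inner product $\langle F,G\rangle=\sum_{ij}\ell_{ij}F_{ij}G_{ij}$. Since $\mathrm{tr}\,W'=0$, the matrix $X-\mu'I$ is orthogonal to $I$. Therefore
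$$v'=\langle X-\mu'I,X\rangle=\min_{c\in\mathbb R}\langle X-cI,X-cI\rangle\ge0.$$
Taking $c=v$ and $G=X-vI$ yields
$$v'\le\mathrm{tr}(WG^2)+\beta\,\|W^{1/2}GW^{1/2}\|_F^2.$$

The first term is $\mathrm{tr}(WX^2)-v^2\le v(1-v)$. For the second, write
$$W^{1/2}GW^{1/2}=(1-v)B_1-vB_2,$$
where $B_1=W^{1/2}XW^{1/2}$ and $B_2=W-B_1$ are positive semidefinite with traces $v$ and $1-v$. Since $\mathrm{tr}(B_1B_2)\ge0$ and $\|B_i\|_F\le\mathrm{tr}B_i$, the squared norm is at most $2v^2(1-v)^2$. $\square$

**Lemma 3.** *Let $0\preceq X\preceq I$, $\theta\in[a,b]$, $y=\pm1$ and $\eta=(\operatorname{logit}c_y-\operatorname{logit}\theta)/\kappa$. If $y\,(\mathrm{tr}(W(A)X)-\theta)\le0$, then every density matrix $U$ satisfies*
$$\Delta(U,W(A))-\Delta(U,W(A+\eta X))\ge\frac{d(c_y,\theta)}\kappa+\eta\,(\mathrm{tr}(UX)-c_y).$$

*Proof.* Along the path $W=W(A+\sigma X)$ we have $f'(W)=A+\sigma X-\mu I$. Hence
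$$\frac{d}{d\sigma}\Delta(U,W)=-\mathrm{tr}\big((X-\mu'I)(U-W)\big)=v(\sigma)-\mathrm{tr}(UX).$$
Define $u(\sigma)$ by $\operatorname{logit}u(\sigma)=\operatorname{logit}\theta+\kappa\sigma$. As $\sigma$ moves from $0$ to $\eta$, the value $u$ moves from $\theta$ to $c_y$ inside $[a,b]$.

We claim that $y(v-u)\le0$ throughout. This is clear if $X=0$ or $X=I$, when $v$ is constant. Otherwise $0<v<1$. By Lemma 2, $v$ is monotone and its logit moves at speed at most $\kappa$ while $v\in[a,b]$. By assumption $v$ starts at $\theta$ or behind it. So $v$ cannot overtake $u$, whose logit moves at speed exactly $\kappa$.

Since $y\eta\ge0$, the decrease of the divergence is
$$\int_0^\eta(\mathrm{tr}(UX)-v)\,d\sigma\ \ge\ \eta\,(\mathrm{tr}(UX)-c_y)+\int_0^\eta(c_y-u)\,d\sigma.$$
Substitute $du=\kappa u(1-u)\,d\sigma$. By (1), the last integral equals $d(c_y,\theta)/\kappa$. $\square$

**Theorem 2.** *Suppose that $0\preceq X_t\preceq I$ and that a density matrix $U$ satisfies $y_t(\mathrm{tr}(UX_t)-c_{y_t})\ge0$ for all $t$. Let $D\ge\kappa\,\Delta(U,I/n)$. The deterministic version of Algorithm 1 makes at most $D/C$ mistakes. The randomized version makes at most $D/((1-\epsilon)J)$ mistakes in expectation, and for $\epsilon>0$ it has at most $2D/(\epsilon J)$ active trials.*

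*Proof.* Every active trial has $y_t(v_t-\theta_t)\le0$. In the deterministic version this holds because a mistake occurred. In the randomized version it holds because $\theta_t\ne c_{y_t}$.

So Lemma 3 applies, and its last term is non-negative. Summing over trials, and using $W(0)=I/n$ and $\Delta\ge0$, gives
$$\sum_{t\text{ active}}d(c_{y_t},\theta_t)\le D.$$
In the deterministic version each summand equals $C$. In the randomized version each summand exceeds $\epsilon J/2$, and it is at least $(1-\epsilon)J$ times the probability of a mistake in its trial. $\square$

*Proof of the upper bounds in Theorem 1.* Part (i) follows from Theorem 2 and Lemma 1 with $\beta=\epsilon=0$ and $U=P/r$.

For part (ii) we use only the inequality $\min\{k,bn\}\le m$. We may therefore increase $m$ to a sufficiently large constant, depending on $\lambda$, if necessary. Set
$$L=\ln m,\qquad\beta=\frac1{bL},\qquad\epsilon=\frac1L,\qquad N=\Big\lceil\frac{mL^3}b\Big\rceil.$$
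In any dimension up to $N$, Lemma 1 lets us take
$$D=\Big(1+\frac2L\Big)\big(1+\ln(1+NbL)\big)=L+O(\ln L).$$
Theorem 2 then gives the required mistake bounds. It also shows that either version has at most $Q=\lfloor2DL/C\rfloor$ active trials, and $Q=O(L^2/b)$ by (4). This settles the case $n\le N$.

If $n>N$, then $bn>m$. Hence $k\le m$, and $k(Q+1)<N$ for large $m$. We simulate the algorithm in $\mathbb R^N$. Let $V\subseteq\mathbb R^n$ be the sum of the ranges of the instances from past active trials. We maintain a linear map $S:\mathbb R^n\to\mathbb R^N$ that is isometric on $V$, vanishes on $V^\perp$, and has range orthogonal to $\boldsymbol e_N$.

When $X_t$ arrives, extend the isometry by a fixed rule to $V+\operatorname{range}X_t$ and give $SX_tS^\top$ to the algorithm. Keep the extension only if the trial is active. There is room for the extension as long as at most $Q$ earlier trials were active.

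At any stage up to the $(Q+1)$st active trial, all active instances have been presented as $SX_tS^\top$ for the current map $S$. Choose $\nu\ge0$ so that
$$U=\tfrac1rSPS^\top+\nu\,\boldsymbol e_N\boldsymbol e_N^\top$$
has trace one. As $S^\top S$ projects onto $V$, every active trial satisfies $\mathrm{tr}(USX_tS^\top)=\mathrm{tr}(PX_t)/r$. Inactive trials change nothing and cause no mistakes, so Theorem 2 applies to the active subsequence. Hence a $(Q+1)$st active trial never occurs, and the mistake bounds hold.

For part (iii), the bound $O(\frac r\gamma\ln(2+m))$ follows from the above and (4). For the bound $n-r$, let $Z$ be the intersection of the kernels of the past negative instances, and predict $+1$ iff $X_t$ does not vanish on $Z$. Since $\mathrm{tr}(PX)=0$ implies $XP=0$, the space $Z$ contains the range of $P$. Thus no positive instance is missed, and each mistake lowers $\dim Z$, which starts at $n$ and stays at least $r$. $\square$

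**Time Complexity:** An update needs one eigendecomposition and the solution of one monotone scalar equation for $\mu$. We treat both as exact operations.

**Noisy Case:** Let $0<a<b<1$. On an arbitrary sequence and for any density matrix $U$, Lemma 3 bounds the mistakes of the deterministic version by
$$\frac1C\Big(\kappa\,\Delta(U,I/n)+\sum_t|\operatorname{logit}c_{y_t}-\operatorname{logit}\theta^*|\cdot\max\{0,\ y_t(c_{y_t}-\mathrm{tr}(UX_t))\}\Big).$$

**Other Targets:** The upper bound of part (ii) holds, with the same proof, for every positive semidefinite target $P$ of trace $r$.

## 6. The Lower Bound

Give the label $y$ the *cost* $d(c_y,\theta)$. We first find a small set of bit vectors whose convex hull explains every label sequence of bounded total cost.

**Lemma 4.** *Let $0\le a<\theta<b\le1$, let $T\ge1$ be an integer, let $R\ge0$, and put*
$$K=\Big\lceil\frac{(T+1)^8e^R}{\theta(1-\theta)}\Big\rceil.$$
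*There are $z^1,\dots,z^K\in\{0,1\}^T$ with the following property. Whenever $\tau\le T$ and the labels $y_1,\dots,y_\tau$ have total cost at most $R$, some convex combination $x$ of the $z^j$ satisfies $y_t(x_t-c_{y_t})\ge0$ for all $t\le\tau$.*

*Proof.* We begin with a tail bound for a binomial variable $B$ with parameters $j\ge1$ and $\theta$:
$$\Pr(B\ge bj)\ge\frac{\theta}{(j+1)^2}\,e^{-j\,d(b,\theta)}.\tag{5}$$
Let $i=\lceil bj\rceil$. Since $\Pr(B=i-1)\le\frac j\theta\Pr(B=i)$, we have $\Pr(B\ge i)\ge\frac\theta{j+1}\Pr(B\ge i-1)$. If $\frac{i-1}j\ge\theta$, then (5) follows from $\frac{i-1}j<b$ and the standard estimate $\Pr(B=l)\ge e^{-j\,d(l/j,\theta)}/(j+1)$ (Cover & Thomas, 2006). Otherwise the event $B\ge i-1$ contains the mode $\lfloor(j+1)\theta\rfloor$, which has probability at least $\frac1{j+1}$, and (5) follows again. Exchanging zeros and ones gives
$$\Pr(B\le aj)\ge\frac{1-\theta}{(j+1)^2}\,e^{-j\,d(a,\theta)}.\tag{6}$$
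Both bounds are trivial for $j=0$.

Let $\pi$ be the product distribution on $\{0,1\}^T$ with all means $\theta$, and let $\delta=\theta(1-\theta)e^{-R}/(T+1)^6$. By Sauer's lemma, affine halfspaces cut at most $(2^T+1)^{T+1}\le2^{(T+1)^2}$ subsets out of the cube. Draw $z^1,\dots,z^K$ independently from $\pi$. The probability that they miss some such subset of measure at least $\delta$ is at most $2^{(T+1)^2}e^{-\delta K}<1$. Fix a choice that misses none.

Suppose that the conclusion fails for $y_1,\dots,y_\tau$. By the minimax theorem there is a probability vector $q$ such that
$$\phi(z)=\sum_{t\le\tau}q_ty_t(z_t-c_{y_t})$$
is negative at every $z^j$. To reach a contradiction it suffices to show $\pi(\phi\ge0)\ge\delta$.

Let $T_+$ and $T_-$ be the sets of trials with positive and negative labels, and let
$$E=\Big\{z:\ \sum_{t\in T_+}z_t\ge b|T_+|,\quad\sum_{t\in T_-}z_t\le a|T_-|\Big\}.$$
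By (5) and (6), $\pi(E)\ge\theta(1-\theta)e^{-R}/(T+1)^4$. Consider the group that shifts coordinates cyclically within $T_+$ and, independently, within $T_-$. It preserves $\pi$ and has at most $(T+1)^2$ elements. For $z\in E$ the average of $\phi$ over all shifts of $z$ is non-negative, so some shift of $z$ has $\phi\ge0$. Hence $\pi(E)\le(T+1)^2\pi(\phi\ge0)$, as needed. $\square$

For small $b$ a single code would be long, and the factor $(T+1)^8$ would waste too many dimensions. We use many short codes on disjoint coordinates instead.

*Proof of the lower bounds in Theorem 1.* In part (ii) we may assume that $m$ is large, since otherwise the error term makes the claim trivial. Let
$$L=\ln m,\qquad s=\max\Big\{1,\Big\lfloor\frac1{bL}\Big\rfloor\Big\},\qquad a_0=sa,\qquad b_0=sb.$$
Then $\frac1{2L}\le b_0\le1$, and $b_0\le\frac1L$ if $s>1$. By (3), the constants $C_0$ and $J_0$ of the pair $(a_0,b_0)$ satisfy
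$$C_0\le\frac{sC}{1-1/L},\qquad J_0\le\frac{sJ}{1-1/L}.\tag{7}$$

*The code.* Let $\theta$ be the minimizer defining $C_0$ in the deterministic case, and let $\theta=\frac{a_0+b_0}2$ in the randomized case. Costs now refer to $a_0,b_0,\theta$. Put $\omega=(1-\lambda)^2/(16L)$.

By (2) and (4), both costs are at least $\omega$. They are at most $1$, because at the midpoint both are at most $\ln2$, and hence also $C_0\le\ln2$. Furthermore,
$$\omega\le d(a_0,\theta)\le-\ln(1-\theta),\qquad\omega\le d(b_0,\theta)\le-\ln\theta.$$
So $\theta$ and $1-\theta$ are at least $\omega/2$, and $\theta(1-\theta)\ge\omega/4$. Apply Lemma 4 to $a_0,\theta,b_0$ with
$$T=\lceil L/\omega\rceil=O(L^2),\qquad R=L-19\ln L.$$
This gives $K=O(m/L^2)$ codewords.

*The instances.* Let $h=\lceil r/s\rceil$. Since $r/s=\gamma/b_0\le2L$, we have $Kh\le m$ for large $m$. Take $s$ disjoint blocks of $Kh$ coordinates. They fit, because $sKh\le m/b\le n$. In each block assign $h$ coordinates to each codeword. Let $X_{i,t}$ be the diagonal matrix with entry $z^j_t$ on the coordinates of codeword $j$ in block $i$, and with zeros outside that block. Its rank is at most $Kh\le k$.

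The adversary handles the blocks in turn. In block $i$ it presents $X_{i,1},X_{i,2},\dots$ until the total cost of the labels in that block exceeds $R-1$. This happens within $T$ trials, and the total is then at most $R$.

*Legality.* Whatever the labels are, Lemma 4 provides convex coefficients $p_{i,1},\dots,p_{i,K}$ for each block $i$. Put the number $rp_{i,j}/(sh)\le1$ on each coordinate of codeword $j$ in block $i$, and put zero on unused coordinates. These numbers sum to $r$, so by Horn's theorem they form the diagonal of a rank $r$ projection $P$. Then
$$\mathrm{tr}(PX_{i,t})=\frac rs\sum_jp_{i,j}z^j_t.$$
This is at least $rb_0/s=\gamma$ for a positive label, and at most $ra_0/s=\alpha$ for a negative one.

*Counting mistakes.* Against a deterministic learner the adversary contradicts every prediction. Each label costs $C_0$, so there are at least $s(R-1)/C_0$ mistakes.

Against a randomized learner the adversary uses independent fair coins as labels. The mean cost is $J_0/2$, so by Wald's identity each block lasts at least $2(R-1)/J_0$ trials in expectation. Each trial is a mistake with conditional probability $\frac12$. The expected number of mistakes is thus at least $s(R-1)/J_0$, and some fixed legal sequence attains at least this value.

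By (7), the two bounds are at least $(L-O(\ln L))/C$ and $(L-O(\ln L))/J$. This proves part (ii).

For part (iii) it suffices to bound $M^*_{\rm rand}$ from below. When $m$ exceeds a large absolute constant, part (ii) and (4) give $\Omega(\frac r\gamma\ln m)$. For smaller $m$ we may assume $n>r$. Let
$$s=\min\{\lfloor r/\gamma\rfloor,\lfloor n/2\rfloor,n-r\}\ge\tfrac12\min\{r/\gamma,\,n-r\},$$
and present $\boldsymbol e_i\boldsymbol e_i^\top$ for $i=1,\dots,s$ with fair random labels. This forces $s/2$ mistakes in expectation.

To see that the sequence is legal, put $\min\{1,r/s\}\ge\gamma$ on coordinate $i$ if $y_i=+1$, and on coordinate $s+i$ otherwise. If $s<r$, also put ones on $r-s$ of the last $n-2s\ge r-s$ coordinates. All other entries are zero. The entries sum to $r$, and Horn's theorem supplies $P$. $\square$

## 7. Conclusion

To leading order, learning closeness to a subspace requires $\ln m$ nats of information, and an optimal deterministic learner gains one channel capacity per mistake. The hard instances are diagonal. So the extra difficulty over disjunctions comes from the fractional diagonals of projection matrices, and non-commuting instances add nothing at leading order.

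Three questions remain open: the exact second-order term, the exact constant for small instance rank such as $k=1$, and the behavior of the error term as $\alpha/\gamma\to1$.
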